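# An Eckart–Young Theorem for the Cut Norm, and Optimal Spectral Robustness in Semi-Adversarial Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral algorithms rest on the fact that the truncated singular value decomposition (SVD) is a best low-rank approximation in operator norm. Robustness to adversarial corruptions calls for the cut norm instead, and in that norm the truncated SVD can be arbitrarily far from optimal. We show that a diagonal rescaling repairs this on every input. Given any real matrix, our algorithm rescales rows and columns, truncates the SVD at rank $r$, and scales back. In the semidefinite version of the cut norm, the error is essentially within a factor $(r+1)/(r+1-k)$ of that of the best rank-$k$ matrix. Thus rank $2k$ gives a constant factor and rank $O(k/\delta)$ gives a factor $1+\delta$. For constant accuracy, the cost is that of the block power method up to polylogarithmic factors. The extra rank is nearly optimal: under the randomized Exponential Time Hypothesis, no polynomial-time algorithm achieves a constant factor with rank $k+k^{1-\gamma}$, for any $\gamma>0$. As an application, a spectral algorithm reconstructs a correlation clustering against adversaries of optimal budget acting both before and after the noise, even when the number of clusters grows.

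## 1 Introduction

Many tasks in unsupervised learning ask for a low-rank matrix of which only a perturbed copy is available. The standard tool is the truncated SVD. Its guarantee, the Eckart–Young–Mirsky theorem, needs no model of the data: on every input, the truncation is a closest low-rank matrix in operator norm. It therefore succeeds whenever the perturbation has small operator norm, as independent noise does.

Semi-adversarial models ask what happens when some entries do not follow the noise model. Here the operator norm is a poor measure, because a small block of corrupted entries can produce a large eigenvalue. The cut norm behaves better. It is small for random noise, and it charges corrupted entries only their total magnitude, wherever they lie. Many algorithms based on semidefinite programming (SDP) owe their robustness to this fact. Each of them, however, is written for one kind of signal, and optimizes over a convex set known in advance to contain it.

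Chierichetti, Panconesi, Re and Trevisan [11] compared the two approaches for correlation clustering. They analyze a fast spectral algorithm in operator norm and a slow SDP algorithm in $\ell_\infty$-to-$\ell_1$ norm, and only the second tolerates the optimal number of corruptions after the noise. Their comparison suggests a question that goes beyond clustering. Is there an algorithmic Eckart–Young theorem for the second norm? It would give a single procedure that has the generality and speed of the SVD and the robustness of the SDP. We prove such a theorem.

### 1.1 Our Setting

For a real matrix $X$, let
$$\|X\|_{\infty\to1}=\max_{x_i,y_j\in\{\pm1\}}\sum_{i,j}X_{ij}x_iy_j,\qquad \|X\|_{SDP}=\max_{\|\mathbf x_i\|,\|\mathbf y_j\|\le1}\sum_{i,j}X_{ij}\langle \mathbf x_i,\mathbf y_j\rangle ,$$
where the vectors may have any dimension. The cut norm is the largest absolute value of the sum of the entries of a submatrix. The three norms are equivalent up to absolute constants. We work with the SDP norm and define
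$$\mathrm{OPT}_k(A)=\min_{\operatorname{rank}L\le k}\|A-L\|_{SDP}.$$
The input $A$ is arbitrary, and the goal is a low-rank matrix with error close to $\mathrm{OPT}_k(A)$. The optimal matrix is not assumed to be bounded, incoherent or well conditioned.

The truncated SVD does not solve this problem. Let $A$ be block diagonal, with one $m\times m$ block of entries $1/m$ and one block $2I_r$. The rank-$r$ truncation keeps the second block and has error $m$, while $\mathrm{OPT}_1(A)\le 2r$.

Our main application is the model of [11]. There are $n$ items in $k$ hidden clusters, and each pair has a label $\pm1$ telling whether its items are together. Every label is flipped with probability $1/2-\epsilon$. A *pre-adversary* may change $B_1$ labels before this noise, and a *post-adversary* may change $B_2$ labels after it.

### 1.2 Our Contribution

**Low-Rank Approximation in the Cut Norm.** Given $A\in\mathbb R^{n\times n}$, $r$ and $\delta$, our algorithm returns $L$ of rank at most $r$ with
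$$\Big(1-\frac{k}{r+1}-\delta\Big)\|A-L\|_{SDP}\le \mathrm{OPT}_k(A)\qquad\text{for all }k\le r,$$
up to a numerical tolerance that enters the running time polylogarithmically (Theorem 4.1). For constant $\delta$ and $r\geq 1$, the time is $\tilde O(r\cdot\mathrm{nnz}(A)+nr^2)$, where $\mathrm{nnz}$ counts nonzero entries. The ratio can be made arbitrarily close to $k+1$ at rank $k$, to $2$ at rank $2k-1$, and to $1$ at rank $O(k)$. We know of no earlier polynomial-time constant-factor approximation for this objective with output rank bounded by a function of $k$.

**The Extra Rank Is Nearly Optimal.** For every fixed $\gamma>0$, rank $k+\gamma k$ thus suffices for a constant ratio. We show that rank $k+k^{1-\gamma}$ does not, unless 3-SAT has randomized subexponential algorithms (Theorem 6.1).

**Optimal Robustness of a Spectral Algorithm.** The same algorithm recovers any low-rank signal from noise of small operator norm plus corruptions of small total magnitude (Corollary 5.1). For correlation clustering, it handles both adversaries at once, with budgets of optimal order, and it needs to know neither $\epsilon$ nor the budgets (Theorem 5.2). Table 1 gives the comparison.

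| Algorithm | Clusters | $B_1$ | $B_2$ | Time |
|---|---|---|---|---|
| Spectral [11] | constant $k$ | $o(n^2)$ | $o(\epsilon^2n^2)$ | $\tilde O(n^2)$ |
| SDP [11, 29] | constant $k$ | not stated | $o(\epsilon n^2)$ | $\tilde O(n^6)$ in [11] |
| Theorem 5.2 | any $k$ | $o(n^2/k)$ | $o(\epsilon n^2/k)$ | $\tilde O(kn^2)$ |
| Section 5.3 ($\epsilon$ known) | constant $k$ | $o(n^2)$ | $o(\epsilon n^2)$ | $\tilde O(n/\epsilon^2)$ |

*Table 1: Reconstruction of equal clusters with $o(n)$ misclassified items, for $\epsilon=\omega(k/\sqrt n)$.*

We do not determine the best ratio at rank exactly $k$. We also make no attempt to optimize the polylogarithmic factors, which are large.

### 1.3 Roadmap

Section 2 reviews earlier work and Section 3 collects the tools. Section 4 presents the algorithm and proves the main theorem. Section 5 applies it to semi-adversarial reconstruction, and Section 6 proves the hardness result.

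## 2 Related Work

**Semi-Adversarial Reconstruction.** Guédon and Vershynin [17] used Grothendieck's inequality to analyze SDPs for community detection, and Makarychev, Makarychev and Vijayaraghavan [29] treated adversarial edge changes. Later algorithms for block models are robust at the Kesten–Stigum threshold [13, 30] or attain optimal error [14, 20, 27]. Within their models they give sharper statistical guarantees than our application does. Our main theorem is a worst-case statement about all matrices. Zhang [36] proposed a heuristic that learns a diagonal regularizer from localized eigenvectors, and [21, 30] remove rows on which large eigenvectors concentrate.

**Cut Norm.** Frieze and Kannan [15] approximate a matrix in cut norm by a sum of $r$ cut matrices, with error $O(n\|A\|_F/\sqrt r)$; see also [9]. This error is additive, and need not be small when $\mathrm{OPT}_k(A)$ is. Alon and Naor [3] approximate the cut norm itself by an SDP. The fact that the SDP norm is a rescaled operator norm is Grothendieck's factorization [32]. Tropp [34] computes this factorization in polynomial time, and Le, Levina and Vershynin [24] use a related one to analyze sparse random graphs. In our notation this is the convex case $k=0$. Our subject is the nonconvex case $k\ge1$.

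**Low-Rank Approximation in Other Norms.** Entrywise $\ell_p$ errors have been studied extensively [4, 6, 10, 28, 33, 35]. They do not serve our purpose, because dense noise gives even the true signal an entrywise $\ell_1$ error of order $n^2$. Our hardness proof borrows from [6, 28] the idea of reducing from a hypercontractive norm and passing to $\ell_1$ by an embedding.

**Rescaling by Leverage Scores.** Our weights are a two-sided, rank-restricted relative of Lewis weights [12, 26], defined through ridge leverage scores [2] of a matrix power. Hardt and Moitra [19] use a related normalization for robust subspace recovery. Our update is steepest descent in $\ell_\infty$, as used for maximum flow in [22]. The ratio $(r+1)/(r+1-k)$ also arises, by a different argument, for column selection in Frobenius norm [18].

## 3 Preliminaries

Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. We write $\|X\|_{op}$, $\|X\|_F$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms, and $\|X\|_1=\sum_{ij}|X_{ij}|$. Input matrices are square, since rectangular ones can be padded with zeros. Running times count arithmetic operations on real numbers.

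### 3.1 The technical toolkit

We freely use $\|XY\|_*\le\|X\|_F\|Y\|_F$, and Weyl's inequality in the form $\sigma_{j+\ell}(X+Y)\le\sigma_j(X)$ when $\operatorname{rank}Y\le\ell$.

**Theorem 3.1 (Grothendieck; see [32]).** For every real matrix $X$, we have $\|X\|_{\infty\to1}\le\|X\|_{SDP}\le1.8\,\|X\|_{\infty\to1}$. Moreover,
$$\|X\|_{SDP}=\inf_{U,V}\|U^{-1/2}XV^{-1/2}\|_{op},\tag{1}$$
where $U,V$ range over positive diagonal matrices of trace $1$.

Equation (1) is semidefinite duality. In particular $\|X\|_{SDP}\le n\|X\|_{op}$. From the definition, $\|X\|_{op}\le\|X\|_{SDP}\le\|X\|_1$.

**Theorem 3.2 (Cordes; [8, Theorem IX.2.1]).** If $X,Y\succeq0$ and $0\le t\le1$, then $\|X^tY^t\|_{op}\le\|XY\|_{op}^t$.

**Theorem 3.3 (Koltchinskii–Lounici [23]).** Let $\widehat\Sigma$ be the empirical second moment matrix of $s$ independent samples from $N(0,\Sigma)$, where $\|\Sigma\|_{op}\le1$. There is an absolute constant $C$ such that, if $0<\theta<1$, $t\ge1$ and $s\ge C\theta^{-2}(\operatorname{tr}\Sigma+t)$, then $\|\widehat\Sigma-\Sigma\|_{op}\le\theta$ with probability at least $1-e^{-t}$.

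**Theorem 3.4 (Block power method [31]).** Given $X\in\mathbb R^{n\times n}$, $r$ and $\eta$, one can find $Z$ of rank at most $r$, in factored form, such that $\|X-Z\|_{op}\le(1+\eta)\sigma_{r+1}(X)$ with probability at least $1-n^{-6}$. The time is $(r\cdot\mathrm{nnz}(X)+nr^2)\cdot\mathrm{poly}(1/\eta,\log n)$.

The statement in [31] has constant success probability. To amplify it, repeat $O(\log n)$ times and compare the residuals by the power method.

A partition *disagrees* with a graph on each edge between different parts and on each non-edge inside a part.

**Theorem 3.5 (Pivot [1, 16]).** Suppose some partition has at most $h$ disagreements with an $n$-vertex graph. Algorithm Pivot finds in time $O(n^2)$ a partition with at most $3h$ disagreements in expectation. A truncated version uses $O(b)$ time and adjacency queries, for any $b\ge n$, and has at most $3h+O(n^3/b)$ disagreements in expectation.

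### 3.2 Properties of the Norms

**Lemma 3.6.** Let $X\in\mathbb R^{n\times n}$.

1. If every row of $F$ has norm at most $1$, then $\|F^TXF\|_*\le\|X\|_{SDP}$.
2. $\|X\|_1\le\sqrt{\operatorname{rank}X}\,\|X\|_{SDP}$.
3. For every $\beta>0$, one can delete at most $\beta n$ rows and $\beta n$ columns of $X$ so that the rest has operator norm at most $\|X\|_{SDP}/(\beta n)$.

*Proof.* For some orthogonal $O$ we have $\|F^TXF\|_*=\operatorname{tr}(F^TXFO)$. The rows of $F$ and $FO$ are feasible in the definition of $\|X\|_{SDP}$, which proves part 1.

Take $U,V$ as in (1) and put $\tilde X=U^{-1/2}XV^{-1/2}$. By Cauchy–Schwarz, $\|X\|_1\le\|\tilde X\|_F\le\sqrt{\operatorname{rank}X}\,\|\tilde X\|_{op}$. Deleting the rows with $U_{ii}>1/(\beta n)$ and the columns with $V_{jj}>1/(\beta n)$ leaves operator norm at most $\|\tilde X\|_{op}/(\beta n)$. Parts 2 and 3 follow by taking the infimum, since there are only finitely many submatrices. ∎

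We also need the *capped nuclear norm* $c(Y)=\sum_j\min(\sigma_j(Y),1)$. It is invariant under transposition, and does not increase when $Y$ is multiplied by a contraction.

**Lemma 3.7.** For square matrices of the same size:

1. $c(Y_1+Y_2)\le\operatorname{rank}Y_1+\|Y_2\|_*$;
2. $|c(Y+Y')-c(Y)|\le\|Y'\|_*$;
3. $c(Y(I-Z))\ge c(Y)-\sqrt{c(Y)}\,\|Z\|_F$.

*Proof.* Part 1 follows from Weyl's inequality. Splitting the SVD of $Y$ at the value $1$ gives $Y=Y_1+Y_2$ with $c(Y)=\operatorname{rank}Y_1+\|Y_2\|_*$. Part 1 then gives $c(Y+Y')\le c(Y)+\|Y'\|_*$, and part 2 follows by symmetry.

For part 3, choose a contraction $R$ such that $RY$ has singular values $\min(\sigma_j(Y),1)$. Then $c(RY)=c(Y)$ and $\|RY\|_F^2\le c(Y)$. Hence
$$c(Y(I-Z))\ge c(RY-RYZ)\ge c(Y)-\|RY\|_F\|Z\|_F\geq c(Y)-\sqrt{c(Y)}\,\|Z\|_F.\qquad∎$$

## 4 The Spectral Algorithm

### 4.1 Proof Strategy

Suppose first that $A$ is symmetric. Choose weights $d_i>0$ with sum $\tau$, and put $D=\operatorname{diag}(d)$ and $S=D^{-1/2}AD^{-1/2}$. Scale the weights so that $\sigma_K(S)=1$. By (1), truncating $S$ to rank $K-1$ and scaling back gives error at most $\tau$.

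Let $V$ contain eigenvectors for the $K$ largest singular values of $S$. Call the weights *balanced* if row $i$ of $V$ has squared norm $Kd_i/\tau$ for every $i$. In that case the rows of $\sqrt{\tau/K}\,D^{-1/2}V$ are unit vectors. By Lemma 3.6, every $L^*$ of rank $k$ then satisfies
$$\|A-L^*\|_{SDP}\ge\frac\tau K\,\big\|V^TSV-V^TD^{-1/2}L^*D^{-1/2}V\big\|_*\ge\frac{K-k}{K}\,\tau .$$
So balanced weights give both a solution and a proof that it is nearly optimal.

There are two obstacles. The first is to find such weights, although $V$ depends discontinuously on them. We replace $VV^T$ by the smooth filter $S^p(I+S^p)^{-1}$. Balance then becomes stationarity of a potential function, on which a sign update makes rapid progress.

The second obstacle is that we reach balance only approximately, and only on average over the rows. The largest singular values of $S$ can be enormous, so a small change to $V$ can change $V^TSV$ a great deal. We show that on these singular values the change is multiplicative, and the capped nuclear norm is stable under multiplicative changes.

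### 4.2 Our Algorithm

Let $A\in\mathbb R^{n\times n}$ be nonzero, with $n\ge2$ and $0\le r<n$. The other cases are trivial. We symmetrize it as
$$\widehat A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$
Given $\delta,\zeta\in(0,1]$, set
$$\eta=(\delta/30)^2,\qquad K=\frac{2r+2}{1+10\eta}\ge1,$$
and let $p$ be the smallest even integer with $p\ge\eta^{-1}\ln(4n/\eta)$. Also set
$$J=\lceil p\eta^{-2}\ln(3n/\zeta)\rceil,\qquad s=\lceil C_0\eta^{-2}(K+\ln(nJ))\rceil,$$
where $C_0$ is a large absolute constant. With weights $d\in\mathbb R_{>0}^{2n}$ we associate
$$\tau=\sum_id_i,\qquad w=d/\tau,\qquad S=D^{-1/2}\widehat AD^{-1/2},\qquad P=S^p(I+S^p)^{-1},$$
and we write $\pi_i=P_{ii}$ and $\kappa=\operatorname{tr}P$. The number $\kappa$ is a soft count of the singular values of $S$ above $1$.

> **Algorithm Balanced-SVD$(A,r,\delta,\zeta)$**
>
> 1. Set $d_i\leftarrow\|\widehat A\|_F$ for all $i\in[2n]$.
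> 2. While $\tau>\zeta\|A\|_F$, and for at most $J$ passes:
>    - (a) Draw $\Omega\in\mathbb R^{2n\times s}$ with independent $N(0,1/s)$ entries. Compute $Y=S^{p/2}\Omega$, and let $\hat\pi$ be the diagonal of $Y(I+Y^TY)^{-1}Y^T$.
>    - (b) If $\|\hat\pi-Kw\|_1\le6\eta K$, leave the loop.
>    - (c) If $\sum_i\hat\pi_i>(1+6\eta)K$, set $\xi_i=1$ for all $i$. Otherwise set $\xi_i=\operatorname{sign}(\hat\pi_i-Kw_i)$.
>    - (d) Set $d_i\leftarrow d_i\,e^{\eta\xi_i/p}$ for all $i$.
> 3. Write $D=\operatorname{diag}(D_1,D_2)$ with $n\times n$ blocks. Apply Theorem 3.4 to $D_1^{-1/2}AD_2^{-1/2}$, with rank $r$ and accuracy $\eta$, to obtain $Z$.
> 4. Return $L=D_1^{1/2}ZD_2^{1/2}$.

### 4.3 Algorithm Balanced-SVD is nearly optimal on every matrix

**Theorem 4.1.** Balanced-SVD$(A,r,\delta,\zeta)$ returns a matrix $L$ of rank at most $r$, in factored form. With probability at least $1-n^{-5}$, either $\|A-L\|_{SDP}\le\zeta\|A\|_F$, or
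$$\Big(1-\frac{k}{r+1}-\delta\Big)\|A-L\|_{SDP}\le\mathrm{OPT}_k(A)\qquad\text{for all }0\le k\le r.\tag{2}$$
The running time is $\big((r+1)\,\mathrm{nnz}(A)+n(r+1)^2\big)\cdot\mathrm{poly}(1/\delta,\log(n/\zeta))$.

The first alternative can be removed at polynomial cost. Suppose $A$ has integer entries and rank greater than $r$. It has a nonzero integer minor of order $r+1$, so $\sigma_1\cdots\sigma_{r+1}\ge1$ and $\mathrm{OPT}_r(A)\ge\sigma_{r+1}(A)\ge\|A\|_F^{-r}$. With $\zeta=\|A\|_F^{-r-1}$, the first alternative therefore implies (2).

We begin the proof by showing that step 2(a) estimates $\pi$ well, regardless of the condition number of $S$.

**Lemma 4.2.** If $\kappa\le2K$, then $\|\hat\pi-\pi\|_1\le\eta K$ with probability at least $1-n^{-6}/J$.

*Proof.* Put $R=(I+S^p)^{-1/2}$, so that $P=I-R^2$. The columns of $\sqrt s\,RY$ are independent samples from $N(0,P)$. Let $E=RYY^TR-P$ and $\theta=\eta/14$. We apply Theorem 3.3 to these samples, and also, after normalization, to each coordinate of the columns of $\sqrt s\,RY$ and $\sqrt s\,R^2Y$. By a union bound, with the stated probability,
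$$\|E\|_{op}\le\theta,\qquad (RYY^TR)_{ii}\le2P_{ii},\qquad|(RER)_{ii}|\le\theta\,(RPR)_{ii}\qquad\text{for all }i.$$
The second inequality gives $\|E\|_*\le3\kappa$.

The vector $\hat\pi$ is the diagonal of $\widehat P=I-(I+YY^T)^{-1}$. Since $R(I+YY^T)R=I+E$, we have
$$\widehat P-P=R\big(I-(I+E)^{-1}\big)R=RER-RE(I+E)^{-1}ER .$$
The diagonal of $RER$ has $\ell_1$ norm at most $\theta\operatorname{tr}(RPR)\le\theta\kappa$. The subtracted matrix is positive semidefinite, and its trace is at most $2\|E\|_F^2\le2\|E\|_{op}\|E\|_*\le6\theta\kappa$. The total is at most $7\theta\kappa\le\eta K$. ∎

We measure progress by the potential
$$\Psi(d)=\ln\det(I+S^p)+pK\ln\tau .$$
To control its first term, we move a rescaling outside the $p$-th power. The next lemma is a variant of Araki's log-majorization [5], with the same proof by exterior powers.

**Lemma 4.3.** For $S$ symmetric, $T$ positive diagonal and $p\ge2$ even,
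$$\det\big(I+(T^{1/2}ST^{1/2})^p\big)\le\det\big(I+T^{p/2}S^pT^{p/2}\big).$$

*Proof.* The symmetric matrix $T^{1/2}ST^{1/2}$ is similar to $TS$. Writing $|S|=(S^2)^{1/2}$ and using Theorem 3.2, we get
$$\|T^{1/2}ST^{1/2}\|_{op}\le\|TS\|_{op}=\big\|T|S|\big\|_{op}\le\big\|T^{p/2}|S|^{p/2}\big\|_{op}^{2/p}=\|T^{p/2}S^pT^{p/2}\|_{op}^{1/p}.$$
Apply this to the $j$-th exterior powers of $S$ and $T$. For every $j$, it shows that the product of the $j$ largest eigenvalues of $(T^{1/2}ST^{1/2})^p$ is at most the corresponding product for $T^{p/2}S^pT^{p/2}$. This weak log-majorization implies the claim, because $x\mapsto\ln(1+e^x)$ is convex and increasing. ∎

**Lemma 4.4.** Consider a pass that starts with $\kappa\le(1+9\eta)K$, has $\|\hat\pi-\pi\|_1\le\eta K$, and updates the weights. After the update, $\kappa\le(1+9\eta)K$ still holds, and $\Psi$ has decreased by at least $2\eta^2K$.

*Proof.* The new matrix is $S'=T^{1/2}ST^{1/2}$, where $T=\operatorname{diag}(e^{-\eta\xi_i/p})$.

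In the first case of step 2(c), all singular values shrink, so $\kappa$ does not increase. In the second case, $\kappa\le(1+7\eta)K$ before the update. Each singular value grows by a factor of at most $e^{\eta/p}$, so the new $\kappa$ is at most $e^\eta(1+7\eta)K\le(1+9\eta)K$.

Now put $H=S^p$. Lemma 4.3, the identity $\det(I+XX^T)=\det(I+X^TX)$ and the concavity of $\ln\det$ give
$$\begin{aligned}\ln\det(I+S'^p)&\le\ln\det(I+H^{1/2}T^pH^{1/2})\\&\le\ln\det(I+H)+\operatorname{tr}\big((I+H)^{-1}H^{1/2}(T^p-I)H^{1/2}\big)\\&=\ln\det(I+H)+\sum_i\pi_i(e^{-\eta\xi_i}-1).\end{aligned}$$
The second term of $\Psi$ increases by at most $pK\sum_iw_i(e^{\eta\xi_i/p}-1)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the total change is at most
$$-\eta\sum_i\xi_i(\pi_i-Kw_i)+\eta^2(\kappa+K).$$
In both cases of step 2(c), $\sum_i\xi_i(\hat\pi_i-Kw_i)>6\eta K$. Hence the sum in the last display is at least $5\eta K$. As $\kappa+K\le3K$, the change is at most $-2\eta^2K$. ∎

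It remains to turn approximate balance into a lower bound on $\mathrm{OPT}_k(A)$. In the next two lemmas we assume
$$\|\pi-Kw\|_1\le7\eta K,\tag{3}$$
which implies $(1-7\eta)K\le\kappa\le2K$. Let $Q=P^{1/2}$. Its $i$-th row has squared norm $\pi_i$. Obtain $F$ from $Q$ by shrinking row $i$ to squared norm $\min(\pi_i,Kw_i)$, for each $i$. Then
$$\|F\|_F^2\le K,\qquad\|Q\|_F^2\le2K,\qquad\|Q-F\|_F^2\le\sum_i\big(\sqrt{\pi_i}-\sqrt{Kw_i}\big)^2\le7\eta K.$$
The following bound does not depend on $\|S\|_{op}$.

**Lemma 4.5.** Under (3), every $G\in\mathbb R^{2n\times2n}$ with $\|G\|_F^2\le2K$ satisfies
$$c(G^TSF)\ge c(G^TSQ)-13\sqrt\eta\,K.$$

*Proof.* Let $\Pi$ project onto the eigenvectors of $S$ whose eigenvalues exceed $1$ in absolute value. It commutes with $S$ and $Q$, and $\|S(I-\Pi)\|_{op}\le1$. On its range, all eigenvalues of $P$ are at least $1/2$. Hence $\operatorname{rank}\Pi\le2\kappa\le4K$.

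Put $E=Q-F$ and $Z=Q^+\Pi E$, where $Q^+$ is the pseudoinverse. Then $QZ=\Pi E$ and $\|Z\|_F^2\le2\|E\|_F^2\le14\eta K$. Consequently,
$$G^TSF=G^TSQ\,(I-Z)-G^TS(I-\Pi)E .$$
The last term has nuclear norm at most $\|G\|_F\|E\|_F\le\sqrt{14\eta}\,K$. Splitting $S=S\Pi+S(I-\Pi)$ and using Lemma 3.7(1), we also have
$$c(G^TSQ)\le\operatorname{rank}\Pi+\|G\|_F\|Q\|_F\le6K.$$
Parts 2 and 3 of Lemma 3.7 now bound the loss by $(\sqrt{14}+\sqrt{84})\sqrt\eta\,K\le13\sqrt\eta\,K$. ∎

**Lemma 4.6.** Under (3), for every $k\le r$,
$$\mathrm{OPT}_k(A)\ge\frac\tau2\Big(1-\frac k{r+1}-27\sqrt\eta\Big).$$

*Proof.* We bound $c(F^TSF)$ from both sides.

Symmetrizing an optimal rank-$k$ approximation of $A$ gives $\widehat A=\widehat L+\widehat N$, with $\operatorname{rank}\widehat L\le2k$ and $\|\widehat N\|_{SDP}\le2\,\mathrm{OPT}_k(A)$. Row $i$ of $D^{-1/2}F$ has squared norm at most $Kw_i/d_i=K/\tau$. Lemmas 3.6(1) and 3.7(1) therefore give
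$$c(F^TSF)\le2k+\frac{2K}\tau\,\mathrm{OPT}_k(A).\tag{4}$$

For the lower bound, apply Lemma 4.5 with $G=F$, transpose, and apply it again with $G=Q$:
$$c(F^TSF)\ge c(QSF)-13\sqrt\eta\,K\ge c(QSQ)-26\sqrt\eta\,K.\tag{5}$$
Write $\sigma_j=\sigma_j(S)$ and $\phi_j=\sigma_j^p/(1+\sigma_j^p)$. The singular values of $QSQ$ are $\sigma_j\phi_j$, and $\sum_j\phi_j=\kappa$. Indices with $\sigma_j<1-\eta$ contribute at most $2n(1-\eta)^p\le\eta K$ to this sum. Thus
$$c(QSQ)\ge\sum_j\phi_j\min(\sigma_j,1)\ge(1-\eta)(\kappa-\eta K)\ge(1-9\eta)K.\tag{6}$$

Combine (4), (5) and (6), and use $2k/K\le k/(r+1)+10\eta$. This gives
$$\frac2\tau\,\mathrm{OPT}_k(A)\ge1-\frac k{r+1}-19\eta-26\sqrt\eta .$$
Finally $19\eta\le\sqrt\eta$, because $\sqrt\eta\le1/30$. ∎

*Proof of Theorem 4.1.* Initially $\|S\|_F=1$. Hence $\kappa\le\operatorname{tr}S^p\le1\le K$ and $\Psi\le1+pK\ln(3n\|A\|_F)$. By induction using Lemmas 4.2 and 4.4, with probability at least $1-n^{-6}$, all estimates $\hat\pi$ are accurate and $\kappa\le(1+9\eta)K$ throughout. Step 3 fails with probability at most $n^{-6}$. Assume that neither failure occurs.

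At the start of every pass, $\Psi\ge pK\ln(\zeta\|A\|_F)$. By Lemma 4.4, the number of passes is at most
$$1+\frac{1+pK\ln(3n/\zeta)}{2\eta^2K}<J.$$
So the loop ends either with $\tau\le\zeta\|A\|_F$ or at step 2(b).

Consider the final weights, and let $\phi_j$ be as above. Since
$$(2r+2)\,\phi_{2r+2}\le\kappa\le(2r+2)\frac{1+9\eta}{1+10\eta},$$
we have $\sigma_{2r+2}(S)^p\le2/\eta$, and hence $\sigma_{2r+2}(S)\le e^\eta$. The singular values of $S$ are those of $A'=D_1^{-1/2}AD_2^{-1/2}$, each repeated twice. Therefore $\sigma_{r+1}(A')\le e^\eta$, and (1) gives
$$\|A-L\|_{SDP}\le\sqrt{\operatorname{tr}D_1\operatorname{tr}D_2}\;\|A'-Z\|_{op}\le\frac\tau2(1+\eta)e^\eta\le\frac\tau2(1+3\eta).\tag{7}$$

If $\tau\le\zeta\|A\|_F$, this proves the first alternative. Otherwise the loop ended at step 2(b), so (3) holds. Inequality (2) is trivial when its coefficient is nonpositive. When the coefficient is positive, Lemma 4.6 and (7) yield
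$$\mathrm{OPT}_k(A)\ge\Big(1-\frac k{r+1}-27\sqrt\eta-3\eta\Big)\|A-L\|_{SDP}.$$
Since $27\sqrt\eta+3\eta\le\delta$, this proves (2).

**Running Time.** A pass multiplies $S$ by a block of $s$ vectors $p/2$ times. It then computes $\hat\pi$ in time $O(ns^2+s^3)$. The quantities $p$, $J$ and $s/(r+1)$ are all $\mathrm{poly}(1/\delta,\log(n/\zeta))$. Adding the cost of Theorem 3.4 gives the stated bound. ∎

## 5 Optimal Robustness without Semidefinite Programming

### 5.1 Arbitrary Low-Rank Signals

**Corollary 5.1.** Let $A=L^*+W+E$, where $\operatorname{rank}L^*\le k$ and $k\ge1$. Put $\Gamma=n\|W\|_{op}+\|E\|_1$, and suppose $\zeta\|A\|_F\le\Gamma$. With probability at least $1-n^{-5}$, the output $L$ of Balanced-SVD$(A,2k-1,1/6,\zeta)$ satisfies
$$\|L-L^*\|_{SDP}\le4\Gamma,\qquad\|L-L^*\|_1\le4\sqrt{3k}\,\Gamma .$$
Moreover, for every $\beta>0$, outside $\beta n$ rows and $\beta n$ columns the matrix $L-L^*$ has operator norm at most
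$$\frac4\beta\Big(\|W\|_{op}+\frac{\|E\|_1}n\Big).$$

*Proof.* We have $\mathrm{OPT}_k(A)\le\|W+E\|_{SDP}\le\Gamma$. Theorem 4.1 gives $\|A-L\|_{SDP}\le3\Gamma$. Now apply the triangle inequality and Lemma 3.6. ∎

The last bound has the form used in ordinary spectral analyses. For the plain SVD, $B$ bounded corruptions can contribute order $\sqrt B$ to the operator norm error. Here they contribute order $B/n$, outside a small fraction of the rows and columns. No independence between $L^*$, $W$ and $E$ is needed.

### 5.2 Correlation Clustering with Both Adversaries

Fix a partition of $[n]$ into at most $k$ clusters. Let $M_{ij}=1$ if $i$ and $j$ are in the same cluster, and $M_{ij}=-1$ otherwise. Then $\operatorname{rank}M\le k$. The input $A$ is produced in three steps, each preserving symmetry:

1. The pre-adversary flips at most $B_1$ entries of $M$, giving $M'$.
2. Each entry of $M'$ on or above the diagonal is flipped independently with probability $1/2-\epsilon$, giving $M''$.
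3. The post-adversary sees everything and flips at most $B_2$ entries of $M''$, giving $A$.

Misclassified items are counted under the best matching of output parts to true clusters. We write
$$\Delta=B_1+\frac{B_2+n^{3/2}}\epsilon .$$

> **Algorithm Robust-Clust$(A,k)$**
>
> 1. Compute $L=$ Balanced-SVD$(A,2k-1,1/6,n^{-2})$.
> 2. Let $\mathcal G$ be the graph joining $i\ne j$ when $L_{ij}+L_{ji}>0$.
> 3. *(Equal sizes only.)* While $\mathcal G$ has more than $n^2/(2k)$ edges, choose an edge uniformly at random and isolate both of its endpoints.
> 4. Run Pivot on $\mathcal G$.
> 5. *(Equal sizes only.)* Keep the $k$ largest parts and add all other items to them arbitrarily. If there are fewer than $k$ parts, split off singletons.

**Theorem 5.2.** Robust-Clust runs in time $\tilde O(kn^2)$ and has the following guarantees.

1. For arbitrary cluster sizes, omit steps 3 and 5. Conditionally on an event of probability $1-o(1)$, the output disagrees with the true partition on $O(\sqrt k\,\Delta)$ pairs in expectation.
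2. Suppose there are $k=k(n)$ clusters of size $n/k$, and
$$\epsilon=\omega(k/\sqrt n),\qquad B_1=o(n^2/k),\qquad B_2=o(\epsilon n^2/k).$$
Then, with probability $1-o(1)$, the output misclassifies $o(n)$ items.

We first relate wrong pairs to misclassified items.

**Lemma 5.3.** Suppose that all clusters have size $n/k$, and that the partition from step 4 disagrees with the true one on $h$ pairs. After step 5, at most $8hk/n+k$ items are misclassified.

*Proof.* Call an item *good* if its true cluster and its output part have symmetric difference smaller than $n/(2k)$. These symmetric differences sum to $2h$, so at most $4hk/n$ items are not good.

The cluster and the part of a good item each contain a strict majority of the other. These pairs therefore form a partial matching, which classifies all good items correctly. Unmatched parts contain no good items.

There are at most $k$ matched parts. So each matched part discarded in step 5 can be charged to a distinct unmatched part that is kept and is at least as large. This loses at most another $4hk/n$ items. Splitting off singletons loses at most $k$. ∎

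*Proof of Theorem 5.2.* The matrix $W=M''-2\epsilon M'$ has independent, centered, bounded entries on and above the diagonal. By the standard norm bound for such matrices, $\|W\|_{op}=O(\sqrt n)$ with probability $1-o(1)$. We have $A=2\epsilon M+W+E$, where
$$E=2\epsilon(M'-M)+(A-M''),\qquad\|E\|_1\le4\epsilon B_1+2B_2 .$$
Thus $\|A-2\epsilon M\|_{SDP}=O(\epsilon\Delta)$. By Theorem 4.1, with probability $1-o(1)$ also $\|A-L\|_{SDP}=O(\epsilon\Delta)$. Condition on these events. The matrix
$$R=\frac{L+L^T}{4\epsilon}-M$$
then has rank at most $5k$ and $\|R\|_{SDP}=O(\Delta)$. Every pair that is wrong in the graph of step 2 has $|R_{ij}|\ge1$.

*Part 1.* By Lemma 3.6(2), there are $O(\sqrt k\,\Delta)$ wrong pairs. Theorem 3.5 and the triangle inequality give the claim.

*Part 2.* Put $\alpha=(k\Delta/n^2)^{1/4}$. The assumptions give $\alpha=o(1)$, and $\Delta\ge n^{3/2}$ gives $k\le\alpha^4\sqrt n$. Apply Lemma 3.6(3) with $\beta=\alpha^2$. It provides a set $\mathcal B$ of at most $2\alpha^2n$ items such that, outside the rows and columns in $\mathcal B$, the squared Frobenius norm of $R$ is at most
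$$5k\cdot O\Big(\frac{\Delta}{\alpha^2n}\Big)^2=O(\alpha^4n^2/k).$$
This also bounds the number of wrong pairs that avoid $\mathcal B$.

After $\lceil\alpha n\rceil$ iterations of step 3, at least $2\alpha n$ items are isolated. At most $(1-2\alpha)n^2/(2k)$ edges then remain inside true clusters. So, for large $n$, at most $(1-\alpha)n^2/(2k)$ remaining edges avoid $\mathcal B$. Every further iteration therefore isolates a new item of $\mathcal B$ with conditional probability at least $\alpha$. The expected total number of iterations is at most
$$\lceil\alpha n\rceil+|\mathcal B|/\alpha=O(\alpha n).$$

A pair inside a true cluster can be absent from the final graph for three reasons: it meets $\mathcal B$, it meets an item isolated in step 3, or it is a wrong pair avoiding $\mathcal B$. The expected number of absent pairs is thus $O(\alpha n^2/k)$.

There are $n^2/(2k)-n/2$ pairs inside true clusters, and the final graph has at most $n^2/(2k)$ edges. Its number of edges between clusters therefore exceeds the number of absent pairs by at most $n/2$. Altogether, it has $O(\alpha n^2/k)$ wrong pairs in expectation.

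By Theorem 3.5 and Lemma 5.3, the expected number of misclassified items is $O(\alpha n)$. By Markov's inequality it is at most $\sqrt\alpha\,n$ with probability $1-o(1)$.

**Running Time.** Steps 1 and 2 take time $\tilde O(kn^2)$. Step 3 can be implemented by scanning the edges in random order. Steps 3 to 5 then take time $O(n^2)$. ∎

**Optimality of the Budgets.** As in [11] for constant $k$, neither $o(\cdot)$ can be replaced by a small constant. Let $k\ge2$ and fix $0<\beta<1/2$. Move $\lfloor\beta n/k\rfloor$ items from each cluster to the next one, cyclically. The new partition is at distance $\Omega(\beta n)$ from the old one, and its matrix differs in $O(\beta n^2/k)$ entries. A pre-adversary with this budget can turn one instance into the other. The two noisy matrices can be coupled so that they differ only on these entries, independently with probability $2\epsilon$ for each pair. Hence, with high probability, a post-adversary can do the same with budget $O(\beta\epsilon n^2/k)$.

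### 5.3 Going Beyond Quadratic Time

Suppose that $k$ is constant, $\epsilon$ is known, and the hypotheses of Theorem 5.2(2) hold. Then the same conclusion can be reached in expected time $\tilde O(n/\epsilon^2)$.

Keep each entry of $A$ independently with probability $q=\min\{1,\ln n/(\epsilon^2n)\}$. Divide the kept entries by $q$, set the others to zero, and call the result $\tilde A$. For fixed sign vectors $x,y$, the quantity $x^T(\tilde A-A)y$ is a sum of independent centered terms bounded by $1/q$, with total variance at most $n^2/q$. Since $q\ge1/n$, Bernstein's inequality, a union bound over the $4^n$ pairs $x,y$, and Theorem 3.1 give
$$\|\tilde A-A\|_{SDP}=O(n^{3/2}/\sqrt q)=o(\epsilon n^2)$$
with probability $1-o(1)$.

Run step 1 on $\tilde A$, in expected time $\tilde O(qn^2)$. The proof of part 1 shows that $\mathcal G$ has $o(n^2)$ wrong pairs. We do not build $\mathcal G$, because each adjacency can be computed in constant time from the factors of $L$. Truncated Pivot with $b=\lceil n\ln n\rceil$ produces a partition with $o(n^2)$ wrong pairs in expectation. Step 5, Lemma 5.3 and Markov's inequality finish the argument.

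## 6 Limitations of Polynomial-Time Algorithms

In operator norm, the best rank-$k$ approximation is found with no extra rank. We show that in the cut norm an almost linear amount of extra rank is needed.

**Theorem 6.1.** Fix $C\ge1$ and $\gamma\in(0,1)$. Suppose that a randomized polynomial-time algorithm, given a positive semidefinite $A$ and an integer $k$, finds with probability at least $2/3$ a matrix $L$ with
$$\operatorname{rank}L\le k+k^{1-\gamma},\qquad\|A-L\|_{SDP}\le C\cdot\mathrm{OPT}_k(A).$$
Then $\|X\|_{2\to4}=\max_{\|x\|_2=1}\|Xx\|_4$ can be approximated within a constant factor in randomized polynomial time.

Barak et al. [7] proved that such an approximation decides 3-SAT instances of size $N$ in time $\exp(\sqrt N\,\mathrm{polylog}\,N)$. The algorithm in Theorem 6.1 would therefore contradict the randomized Exponential Time Hypothesis.

For a matrix $F$, put $\mu(F)=\min_{\|x\|_2=1}\|Fx\|_1$.

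**Lemma 6.2.** If $F$ has $m$ columns, then $\mathrm{OPT}_{m-1}(FF^T)\ge\mu(F)^2$. Moreover, $\mu(F\otimes G)\ge\mu(F)\mu(G)$ for every $G$.

*Proof.* Take $U,V$ as in (1). Cauchy–Schwarz gives $\|U^{-1/2}y\|_2\ge\|y\|_1$, so $\sigma_m(U^{-1/2}F)\ge\mu(F)$. The same holds for $V$. If $\operatorname{rank}L<m$, then
$$\|U^{-1/2}(FF^T-L)V^{-1/2}\|_{op}\ge\sigma_m(U^{-1/2}FF^TV^{-1/2})\ge\mu(F)^2 .$$
Taking the infimum proves the first claim.

For the second claim, $F\otimes G$ acts on matrices by $Z\mapsto FZG^T$, and
$$\|FZG^T\|_1\ge\mu(G)\sum_i\|(FZ)_{i,\cdot}\|_2\ge\mu(G)\Big(\sum_j\|(FZ)_{\cdot,j}\|_1^2\Big)^{1/2}\ge\mu(G)\mu(F)\|Z\|_F .$$
The middle step is the triangle inequality, applied to the rows of $FZ$ after taking absolute values of the entries. ∎

We also use a weak form of the classical embedding of $\ell_q$ into $\ell_1$ by stable random variables.

**Lemma 6.3.** For $q\in\{4/3,2\}$, one can sample in time $\mathrm{poly}(m)$ a matrix $\Phi$ such that, with probability at least $0.98$,
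$$\tfrac12\|x\|_q\le\|\Phi x\|_1\le2\|x\|_q\qquad\text{for all }x\in\mathbb R^m.$$

*Proof.* Take $\ell=(800m)^4$ rows $\Phi_i$ with independent symmetric $q$-stable entries of expected absolute value $1/\ell$. By stability, $\mathbb E\|\Phi x\|_1=\|x\|_q$. With independent uniform signs $\chi_i$, symmetrization and contraction [25] give
$$\mathbb E\sup_{\|x\|_q\le1}\big|\|\Phi x\|_1-\|x\|_q\big|\le4\,\mathbb E\Big\|\sum_i\chi_i\Phi_i\Big\|_1=4m\,\ell^{1/q-1}\le\frac1{200}.$$
By Markov's inequality the supremum is at most $1/4$ with probability at least $0.98$. The remaining slack allows us to round the entries to polynomially many bits. ∎

*Proof of Theorem 6.1.* We may assume that $X$ is an invertible $m\times m$ matrix with $m\geq2$. Indeed, we can pad it with zeros and add a tiny multiple of the identity, which changes the norm negligibly.

Let $\Phi$ be given by Lemma 6.3 for $q=4/3$, and put $F=\Phi(X^T)^{-1}$. By duality,
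$$\min_{\|x\|_2=1}\|(X^T)^{-1}x\|_{4/3}=\frac1{\|X^T\|_{4/3\to2}}=\frac1{\|X\|_{2\to4}} .$$
So $\mu(F)$ is within a factor $2$ of $1/\|X\|_{2\to4}$, and it suffices to approximate $\mu(F)$.

Let $t=\lceil(2m)^{1/\gamma}\rceil$, and let $G$ be given by Lemma 6.3 for $q=2$ in dimension $t$. Define
$$A=FF^T\otimes GG^T,\qquad k=(m-1)t.$$
This instance has size polynomial in that of $X$.

Let the unit vector $x$ attain $\mu(F)$. The matrix $L^*=F(I-xx^T)F^T\otimes GG^T$ has rank at most $k$, and $A-L^*=(Fx\otimes G)(Fx\otimes G)^T$. Hence
$$\|A-L^*\|_{\infty\to1}=\|Fx\otimes G\|_{2\to1}^2=\|Fx\|_1^2\,\|G\|_{2\to1}^2\le4\mu(F)^2 .$$
By Theorem 3.1, $\mathrm{OPT}_k(A)\le8\mu(F)^2$.

On the other hand, $k^{1-\gamma}\le m\,t^{1-\gamma}\le t/2$. So the assumed algorithm returns $L$ of rank less than $mt$. Since $A=(F\otimes G)(F\otimes G)^T$ and $F\otimes G$ has $mt$ columns, Lemma 6.2 gives
$$\tfrac14\,\mu(F)^2\le\|A-L\|_{SDP}\le8C\,\mu(F)^2 .$$
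The middle quantity can be approximated within a factor $2$ in polynomial time by semidefinite programming. This approximates $\|X\|_{2\to4}$ within a constant factor with probability greater than $0.6$. Taking the median of independent repetitions amplifies the success probability. ∎

## References

[1] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.

[2] A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

[3] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[4] P. Anderson, A. Bakshi, S. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699.

[5] H. Araki. On an inequality of Lieb and Thirring. *Lett. Math. Phys.*, 1990.

[6] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.

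[7] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

[8] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[9] G. Bodwin, S. Vempala. A unified view of graph regularity via matrix decompositions. arXiv:1911.11868.

[10] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, D. Woodruff. Algorithms for $\ell_p$ low-rank approximation. *ICML*, 2017.

[11] F. Chierichetti, A. Panconesi, G. Re, L. Trevisan. Spectral robustness for correlation clustering reconstruction in semi-adversarial models. arXiv, 2021; *AISTATS*, 2022.

[12] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[13] J. Ding, T. d'Orsi, R. Nasser, D. Steurer. Robust recovery for stochastic block models. *FOCS*, 2021.

[14] J. Ding, Y. Hua, K. Lindberg, D. Steurer, A. Storozhenko. Rate-optimal community detection near the KS threshold via node-robust algorithms. arXiv:2511.16613.

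[15] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[16] D. García-Soriano, K. Kutzkov, F. Bonchi, C. Tsourakakis. Query-efficient correlation clustering. *WWW*, 2020.

[17] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.

[18] V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.

[19] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[20] S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157.

[21] M. Ivkov, T. Schramm. Fast, robust approximate message passing. *STOC*, 2025.

[22] J. Kelner, Y. T. Lee, L. Orecchia, A. Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. *SODA*, 2014.

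[23] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.

[24] C. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 2017.

[25] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[26] D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[27] A. Liu, A. Moitra. Minimax rates for robust community detection. *FOCS*, 2022.

[28] A. Mahankali, D. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. *SODA*, 2021.

[29] K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Learning communities in the presence of errors. *COLT*, 2016.

[30] S. Mohanty, P. Raghavendra, D. Wu. Robust recovery for stochastic block models, simplified and generalized. *STOC*, 2024.

[31] C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.

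[32] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.

[33] Z. Song, D. Woodruff, P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. *STOC*, 2017.

[34] J. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*, 2009.

[35] D. Woodruff, T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. *STOC*, 2023.

[36] P. Zhang. Robust spectral detection of global structures in the data by learning a regularization. *NeurIPS*, 2016.
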